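\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\bfseries Remark}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\HH{\mathscr{H}}
\def\UU{\mathcal{U}}
\def\Fb{\overline F}
\def\Bb{\overline B}
\newcommand{\1}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\Large\bf Near-optimal control of the whole age-of-information
distribution in bufferless systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bufferless server may reject an arriving message or let it push out the one
in service. The best policy depends on the law of the input and on the
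functional of the age of information that is to be minimized. We construct one
randomized policy that knows neither and is nearly best for the whole
distribution. Simultaneously for all $x$, the long-run probability that its age
exceeds $(4+\epsilon)x$ is at most $O(\epsilon^{-2})$ times the least
probability of exceeding $x$ under any bufferless policy. This holds for every
stationary input whose message sizes are i.i.d.\ and independent of the
arrivals, or known on arrival, or arbitrarily dependent but observable in
retrospect. Over this class the constant $4$ is best possible, even when the law
is known. The prefactor can instead be made $1+\epsilon$, though not $1$, at the
cost of replacing $4+\epsilon$ by $O(\epsilon^{-2})$. For Poisson arrivals and
hidden i.i.d.\ sizes, the same policy competes, with larger constants, with all
single-server disciplines having unlimited buffers. Finally, we show that no
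uniform constants exist for the class of all stationary inputs, and that none
exist for the ``new age of information'' of Kesidis, Konstantopoulos and
Zazanis, even under renewal assumptions.
\\[2mm]
{\small\it Keywords and phrases.} {\small\sc Age of information; bufferless
systems; stationary point process; stochastic order; universal policy; backoff}
\\[2mm]
{\small\it AMS {\rm 2020} subject classification.} {\small Primary 60K25, 90B36;
secondary 60G55, 93E35}
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\subsection{Technological background}
A controller that acts on readings from a remote sensor uses the most recent
reading it has received. The time elapsed since that reading was produced is the
{\bf\em age of information (AoI)}, denoted by $\alpha(t)$. Applications differ
in what they ask of it. Tracking a Brownian signal calls for a small mean,
stabilizing an unstable plant calls for an exponential moment, and an alarm
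system needs $\P(\alpha(t)>x)$ to be small at one particular $x$. A single link
may serve all three. Its designer seldom knows the law of the traffic, and
successive transmission times are often dependent.

\subsection{Many criteria, one policy}
Kesidis, Konstantopoulos and Zazanis \cite{KKZ} studied a server with room for
one message, fed by a general stationary input. They obtained the distribution
of the age under {\bf\em pushout}, where every arrival is accepted, and under
{\bf\em blocking}, where only an idle server accepts. They also introduced the
{\bf\em new age of information (NAoI)} $\beta(t)$, which measures staleness
against the latest arrival instead of the present time. Neither policy is always
the better one, and they stress that the answer also depends on the criterion.
They ask for good policies for general functionals of the two measures, and for
a solution of the dynamic admission problem.

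We ask whether the criterion has to be chosen at all. Let $\Fb_\pi(x)$ be the
long-run probability that the age exceeds $x$ under the policy $\pi$, and let
\[
\Fb_*(x)=\inf_\pi \Fb_\pi(x).
\]
The infimum is over all bufferless policies, including those designed for this
input law and this $x$.

\begin{definition}\label{def:opt}
Let $\Lambda,K\ge1$. A policy $\pi$ is {\bf\em $(\Lambda,K)$-optimal} for a
given input if
\[
\Fb_\pi(\Lambda x)\le K\,\Fb_*(x)\qquad\text{for all }x>0 .
\]
We call $\Lambda$ the {\bf\em dilation} and $K$ the {\bf\em prefactor}.
\end{definition}

A $(1,1)$-optimal policy is optimal in the stochastic order. Integration over
$x$ shows that a $(\Lambda,K)$-optimal policy controls every increasing
functional of the long-run law. We prove that, for a wide class of inputs,
such a policy exists with absolute constants, and that the same policy serves
the whole class. For the NAoI the corresponding statement is false.

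\subsection{The policy: universal instead of tailored}
The closest earlier result is due to Bedewy, Sun and Shroff \cite{BSS}. For
i.i.d.\ exponential sizes and arbitrary arrivals they show that serving the
newest message preemptively is stochastically optimal. For new-better-than-used
sizes they obtain an additive gap for the mean. We know of no earlier policy
with a guarantee, relative to all competitors, on the whole distribution for
general size laws.

Most other work fixes either the policy or the criterion. Distributions under
given policies are computed in \cite{IMTT,KKZ}, and parametric preemption rules
are tuned in \cite{Akar,KKZ2,Moltafet}. Champati et al.\ \cite{Champati}
minimize the mean peak age. Li, \.Ince and Uysal \cite{LIU} give optimality
equations for a prescribed increasing cost, quantile or conditional tail mean,
with i.i.d.\ sizes of known law and Poisson or generate-at-will arrivals. Their
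solutions are exact for the chosen criterion, which ours is not. Unknown laws
are treated in \cite{IMR,Tang}, where a sampling rule or an update rate is
learned. Saurav and Vaze \cite{SV} bound competitive ratios for the mean age
with arbitrary arrivals and known sizes.

Several of our tools are classical. Abandoning a long service is a restart in
the sense of \cite{AGMKW,LSZ}, where the runs are independent. Randomized
exponential backoff is familiar from \cite{MB}. Doubling, and the constant $4$
attached to it, come from contract algorithms and online bidding
\cite{CKNY,RZ}, and our Lemma \ref{lem:bid} is the standard lower bound of that
theory. Learning is done by the Exp3 algorithm \cite{ACFS}. What we add is a
reduction of long-run control, at all thresholds at once and without
independence assumptions, to a problem about a single time window, together with
examples that locate its limits.

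\subsection{Paper organization and contributions}
Section \ref{sec:def} defines the system and Section \ref{sec:outline} outlines
the results. Section \ref{sec:one} bounds every policy from below by the value
of a one-shot problem. Section \ref{sec:backoff} constructs a policy that
matches this value, up to constants, for every stationary input. Section
\ref{sec:limits} shows what cannot be improved, and Section \ref{sec:naoi}
treats the NAoI. Section \ref{sec:end} lists open problems.

The main contribution is Theorem \ref{thm:main}, together with its converse,
Theorem \ref{thm:four}. For the inputs satisfying $(A_1)$ or $(B)$ of Section
\ref{sec:classes}, they show that the infimum of the dilations at which one
policy can serve all criteria, with a uniform prefactor, is exactly $4$. The
value is the same whether or not the law of the input is known.

\section{System definitions}\label{sec:def}

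\subsection{Notation/terminology}
The probability $\P$ is time-stationary, that is, invariant under a measurable
flow $(\theta_t)$. It is written $\widetilde\P$ in \cite{KKZ}. An {\bf\em input}
is a stationary simple marked point process $(T_n,z_n,\sigma_n)_{n\in\Z}$ of
finite intensity, numbered so that $T_0\le0<T_1$. Message $n$ arrives at time
$T_n$, has size $\sigma_n\in(0,\infty)$, and carries a {\bf\em header}
$z_n\in\R$. The header is seen on arrival and the size is not. The header may be
constant, may equal the size, or may encode any side information with values in
a standard Borel space. The {\bf\em record} at the $n$th arrival is
\[
\HH_n=\sigma\big((T_m,z_m):m\le n\big).
\]
We write $|A|$ for the Lebesgue measure of a set $A\subset\R$.

\subsection{Policies and age processes}
The server is empty at time $0$. A {\bf\em policy} chooses, for each $n\ge1$, an
accept/reject index $\chi_n\in\{0,1\}$. This is a measurable function of the
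record, of the completions observed up to time $T_n$, and of a random seed
independent of the input. An accepted message pushes out the one in service.
Thus message $n$ is {\bf\em successful}, and is completed at $T_n+\sigma_n$, if
$\chi_n=1$ and no message is accepted during $(T_n,T_n+\sigma_n)$.

Let $A_t$ be the last arrival time up to $t$. Let $A^*_t$ be the largest arrival
time of a message completed by $t$, or $0$ if there is none. Then
\[
\alpha(t)=t-A_t^*,\qquad \beta(t)=(A_t-A^*_t)^+ .
\]
For a policy $\pi$ put
\[
\Fb^T_\pi(x)=\frac1T\int_0^T\P(\alpha_\pi(t)>x)\,dt,\qquad
\Fb_\pi(x)=\limsup_{T\to\infty}\Fb^T_\pi(x).
\]
If the system couples with a steady state, $\Fb_\pi$ is the steady-state tail.
The functions $\Bb_\pi$ and $\Bb_*$ are defined in the same way from $\beta$.

In \cite{KKZ} an idle server must accept. This makes no difference here. Given a
policy, one may also accept the messages that find the server idle, while taking
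all other decisions as though they had been rejected. No success is lost, so
neither $\alpha$ nor $\beta$ increases.

\subsection{Plans}
A {\bf\em plan} is a sequence $a=(a_n)_{n\ge1}$, where $a_n\in\{0,1\}$ is a Borel
function of $(T_m,z_m)_{m\le n}$. It is a policy that ignores completions. Let
$D_a\le\infty$ be the time of the first completion when $\chi_n=a_n$ for all
$n$, and let $D_a(s)=D_a\circ\theta_s$ be the time needed when the plan is
launched at $s$. The {\bf\em one-shot value} is
\[
g(x)=\inf_a\P(D_a>x),\qquad x\ge0 .
\]
By Fubini's theorem, a plan that also uses an independent seed cannot do better.
The plan $a^1=(1,0,0,\dots)$, which accepts only the first message, has
\[
D_{a^1}=X:=T_1+\sigma_1<\infty .
\]

\subsection{Two classes of inputs}\label{sec:classes}
A policy may learn about future messages from those it has served. The following
conditions limit this advantage. Write $S=(\sigma_m)_{m\le0}$ for the past sizes
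and $Y=(T_m,z_m,\sigma_m)_{m\ge1}$ for the future input, and let $0<c\le1$.
\begin{description}
\item[$(A_c)$] Given $\HH_0$, the joint conditional law of $(S,Y)$ is a.s.\ at
least $c$ times the product of the conditional laws of $S$ and $Y$.
\item[$(B)$] For $m<n$, the variable $\sigma_m\1\{T_m+\sigma_m\le T_n\}$ is
$\HH_n$-measurable. That is, the record shows which earlier messages could have
been completed by now, and when. In this case we put $c=1$.
\end{description}

\paragraph{Example 1. Independent or known sizes.}
Suppose that, given all arrival times and headers, the sizes are independent and
the law of $\sigma_n$ depends only on $z_n$. Then $(A_1)$ holds. This covers
i.i.d.\ sizes independent of an arbitrary stationary arrival process, and so all
the renewal models of \cite{KKZ}. Taking $z_n=\sigma_n$, it covers every
stationary input with sizes known on arrival.

\paragraph{Example 2. Hidden Markov sizes.}
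Let the sizes be the outputs of a stationary finite hidden Markov chain,
independent of the arrivals, with transition probabilities $p(i,j)>0$ and
invariant law $\nu$. Let the headers be constant. Given the past, the next state
has law at least $c\nu$, where $c=\min_{i,j}p(i,j)/\nu(j)$. Hence $(A_c)$ holds.

\paragraph{Example 3. An observed channel.}
Let $\sigma_n$ be the time that a channel of varying speed needs, from $T_n$ on,
to carry message $n$. If the headers report the message lengths and the past
speeds, then $(B)$ holds, whatever the dependence between speeds, lengths and
arrivals.

\section{Outline of the results}\label{sec:outline}

\subsection{Upper and lower bounds}
We construct a policy $\UU$ that depends on three numerical parameters and on
nothing else. Theorems \ref{thm:main} and \ref{thm:lower}, respectively, give
\begin{align*}
\Fb_\UU(\Lambda x)&\le K\,g(x) &&\text{for every input},\\
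\Fb_*(x)&\ge c\,g(x) &&\text{under $(A_c)$ or $(B)$}.
\end{align*}
The parameters can be chosen so that
\[
(\Lambda,K)=\big(4+\epsilon,\,O(\epsilon^{-2})\big),\qquad (20,\,4),\qquad
\text{or}\qquad\big(O(\epsilon^{-2}),\,1+\epsilon\big).
\]
In the other direction, Theorems \ref{thm:four}--\ref{thm:naoi} exhibit inputs
for which no policy is $(\Lambda,K)$-optimal, even with full knowledge of the
law. They exclude $\Lambda<4$, exclude $K=1$, show that some condition on the
input is needed, and show that $\alpha$ cannot be replaced by $\beta$.

\subsection{A guide to the analysis}
The age at time $t$ is at most $x$ exactly when some message both arrives and is
completed in $[t-x,t]$. No policy can do much better on this window than a plan
devoted to it. The difficulty is that one server must look after windows of all
lengths, whose plans conflict.

The policy $\UU$ works in rounds and launches one plan in each. It lengthens the
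next round after a failure and shortens it after a success. A potential function
then charges all the time spent at large ages to failures in long rounds (Lemma
\ref{lem:path}). With a dependent input, long rounds tend to occur when
conditions are bad, so their failures are not typical. We therefore launch each
plan at a uniformly random time. Since the rounds are disjoint, the charge is
bounded by the Lebesgue measure of the set of bad launch times, whose mean is
given by stationarity (Lemma \ref{lem:jitter}). Finally, a separate bandit
algorithm for each round length selects the plan.

\section{The one-shot problem}\label{sec:one}

\subsection{Stationary inputs}
\begin{theorem}\label{thm:lower}
Assume $(A_c)$ or $(B)$. For every policy and all $t>x\ge0$,
\[
\P(\alpha(t)>x)\ge c\,g(x).
\]
In particular, $\Fb_*(x)\ge c\,g(x)$.
\end{theorem}

\begin{proof}
By stationarity we may move the origin to $t-x$. The policy then starts at the
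negative time $x-t$, and we examine the age at time $x$. For $n\ge1$, let $a_n$
be its decision at $T_n$ in the modified run in which $\sigma_1,\sigma_2,\dots$
are all replaced by $\infty$. The true and modified runs agree until a message
of positive index is completed. That completion therefore occurs at the time
$D_a$ determined by the decisions $(a_n)$. Since $T_0<0$ a.s., the event
$D_a>x$ implies that the age at time $x$ exceeds $x$.

Under $(B)$, the completions seen up to $T_n$ in the modified run are determined
by $\HH_n$ and the earlier decisions. By induction, $a_n$ is a function of the
record and the seed. So $a$ is a randomized plan and $\P(D_a>x)\ge g(x)$.

Under $(A_c)$, the decision $a_n$ is a function of the record, the seed and $S$.
Replace $S$ by a variable $S'$ that has the same conditional law given $\HH_0$
and is conditionally independent of $Y$. Call the resulting decisions $a'$. By
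$(A_c)$ we have $\P(D_a>x)\ge c\,\P(D_{a'}>x)$. We may take $S'$ to be a Borel
function of $(T_m,z_m)_{m\le0}$ and an independent uniform variable. Then $a'$
is a randomized plan, so $\P(D_{a'}>x)\ge g(x)$.
\end{proof}

Countably many plans suffice for all laws.

\begin{lemma}\label{lem:dense}
There is a sequence of plans $a^1,a^2,\dots$, beginning with the first-message
plan, such that $\inf_i\P(D_{a^i}>x)=g(x)$ for every input and every $x$.
\end{lemma}

\begin{proof}
On the space of sequences $(T_m,z_m)_{m\le n}$, take the countable algebra
generated by the cylinder sets with rational sides. List all plans such that,
for some $N$, the set $\{a_n=1\}$ lies in this algebra for $n\le N$ and is empty
for $n>N$.

Fix an input, a plan $a$, and $x,\eta>0$. Choose $N$ with
$\P(T_{N+1}\le x)<\eta$. Under any probability measure, a generating algebra
approximates every Borel set. So some listed plan $a'$ has
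$\P(a'_n\ne a_n)<\eta/N$ for all $n\le N$. The events $\{D_a>x\}$ and
$\{D_{a'}>x\}$ then differ with probability less than $2\eta$. The case $x=0$ is
trivial.
\end{proof}

\subsection{Independent sizes}
\begin{remark}
Let the sizes be i.i.d.\ with tail $\overline G$ and independent of the arrivals
and headers. If a plan accepts at the times $u_1<\dots<u_J$ of $(0,x]$, and
$u_{J+1}:=x$, then
\[
\P(D_a>x)=\E\prod_{j=1}^J\overline G(u_{j+1}-u_j).
\]
So $g(x)$ is the value of a multiple stopping problem for the arrival process
alone. For the plan that accepts everything, $\P(D_a>x)$ is the stationary age
tail of the pushout system, computed for renewal arrivals in
\cite[Theorem 2]{KKZ}.
\end{remark}

With Poisson arrivals, $g$ also bounds systems that store messages. By a
{\bf\em buffered discipline} we mean a rule for one server of unit speed with an
unlimited buffer. It may interrupt, resume and share service, and it learns
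about sizes only through completions.

\begin{theorem}\label{thm:buffer}
Let the arrivals be Poisson with rate $\lambda$, the sizes i.i.d.\ and
independent of them, and the headers constant. For every buffered discipline and
all $t>x>0$,
\[
\P(\alpha(t)>x)\ge\tfrac13\,g(10x).
\]
\end{theorem}

\begin{proof}
Let $N$ be the number of arrivals in $[t-x,t]$. Then
$\P(\alpha(t)>x)\ge\P(N=0)=e^{-\lambda x}$. This settles the case
$\lambda x\le1$, so assume $\lambda x>1$. Put
\[
R(w)=-\log\P(\sigma>w),\qquad h=\sup_{0\le w\le x}\frac{R(w)}{w+1/\lambda}\le\infty .
\]
Replace the sizes of the $N$ messages by $\infty$, and let $w_1,\dots,w_N$ be
the amounts of service they then receive by time $t$. These do not depend on the
true sizes of the $N$ messages, and $\sum_i w_i\le x$. If each true size exceeds
the corresponding $w_i$, none of these messages is completed by $t$. For
$h<\infty$, Jensen's inequality gives
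\[
\P(\alpha(t)>x)\ge\E e^{-\sum_iR(w_i)}\ge\E e^{-h(x+N/\lambda)}\ge e^{-2hx}.
\]
For $h=\infty$ the resulting bound is trivial.

Now fix $w\le x$. Consider the plan that accepts the first message and
thereafter each message that arrives more than $w$ after the last accepted one.
Let $n=\lceil 2x/(w+1/\lambda)\rceil$, so that $nw\le3x$ and $n\le3\lambda x$.
Each of the first $n$ accepted messages has been offered $w$ units of service by
time $nw+\Gamma$, where $\Gamma$ is a sum of $n$ independent exponential
variables of rate $\lambda$. Since $\E e^{\lambda\Gamma/2}=2^n$,
\[
g(10x)\le e^{-nR(w)}+\P(\Gamma>7x)\le e^{-nR(w)}+2^ne^{-7\lambda x/2}
\le \exp\Big(-\frac{2xR(w)}{w+1/\lambda}\Big)+e^{-\lambda x}.
\]
Optimizing over $w$ gives
$g(10x)\le e^{-2hx}+e^{-\lambda x}\le2\P(\alpha(t)>x)$.
\end{proof}

\section{The backoff system}\label{sec:backoff}

\subsection{Rounds}
Fix $r>1$ and $\rho,\kappa\in(0,1)$, where $r$ and $\rho$ are integer powers of
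$2^{1/m}$ for some integer $m\ge1$. Put
\begin{equation}\label{constants}
\gamma=\max\Big(\frac1\rho,\frac1{r-1}\Big),\qquad
\Lambda=\frac{(1+\gamma)r}{\rho\kappa},\qquad
K=\frac{r-\rho}{(1-\rho)(1-\kappa)} .
\end{equation}
A {\bf\em backoff policy} divides time into rounds. Round $k$ starts at $t_k$
and has length $\ell_k=t_{k+1}-t_k$, with $t_1=0$ and $\ell_1=1$. It proceeds as
follows.
\begin{enumerate}
\item Using a fresh seed, draw $s_k$ uniformly from
$[t_k,\,t_k+(1-\kappa)\ell_k]$. Reject the arrivals in $(t_k,s_k]$.
\item Select a plan $a(k)$, launch it at $s_k$, and follow it on
$(s_k,t_{k+1}]$.
\item Call the round {\bf\em good} if $D_{a(k)}(s_k)\le\kappa\ell_k$ and
{\bf\em bad} otherwise. Put $\ell_{k+1}=\rho\ell_k$ after a good round and
$\ell_{k+1}=r\ell_k$ after a bad one.
\end{enumerate}
A message left over from an earlier round is pushed out at the first acceptance
and does not affect the plan. So the outcome of round $k$ is observed by time
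$t_{k+1}$. Every good round contains an arrival and every bad round increases
the length, so $t_k\to\infty$. All lengths lie in
$\mathbb L=\{2^{j/m}:j\in\Z\}$.

The next two lemmas hold however the plans are selected. Let
\[
W(T,x)=\sum_{k:\ t_{k+1}\le T}\ell_k\,\1\{k\text{ is bad},\ \kappa\ell_k>x\}.
\]

\begin{lemma}\label{lem:path}
On every sample path, for all $T,x>0$,
\[
\big|\{t\in[0,T]:\alpha(t)>\Lambda x\}\big|
\le\frac{r-\rho}{1-\rho}\,W(T,x)+\frac{\1\{x<1\}}{1-\rho}.
\]
\end{lemma}

\begin{proof}
We first show that $\alpha(t_k)\le\gamma\ell_k$. This is clear for $k=1$. If
round $k$ is good, then $\alpha(t_{k+1})\le\ell_k=\ell_{k+1}/\rho$. If it is
bad, induction gives
$\alpha(t_{k+1})\le(\gamma+1)\ell_k\le\gamma r\ell_k=\gamma\ell_{k+1}$.
Consequently $\alpha\le(1+\gamma)\ell_k$ throughout round $k$. With
$y=rx/\kappa$, the age can thus exceed $\Lambda x$ only in rounds with
$\rho\ell_k>y$.

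Let $\Phi(\ell)=(\ell-y)^+$. Since $r\ell>y$ is equivalent to $\kappa\ell>x$,
\[
\Phi(\ell_{k+1})-\Phi(\ell_k)\le
\begin{cases}
-(1-\rho)\,\ell_k\,\1\{\rho\ell_k>y\},&k\text{ good},\\
(r-1)\,\ell_k\,\1\{\kappa\ell_k>x\},&k\text{ bad}.
\end{cases}
\]
Also, $\rho\ell_k>y$ implies $\kappa\ell_k>x$. So in both cases
\[
(1-\rho)\ell_k\1\{\rho\ell_k>y\}\le\Phi(\ell_k)-\Phi(\ell_{k+1})
+(r-\rho)\ell_k\1\{k\text{ is bad},\ \kappa\ell_k>x\}.
\]
Let $t_n\le T<t_{n+1}$. Sum this inequality over $k<n$ and add
$(1-\rho)\ell_n\1\{\rho\ell_n>y\}\le\Phi(\ell_n)$. We obtain
\[
(1-\rho)\sum_{k\le n}\ell_k\1\{\rho\ell_k>y\}\le\Phi(1)+(r-\rho)W(T,x).
\]
Finally, $\Phi(1)\le\1\{x<1\}$ because $y>x$.
\end{proof}

\begin{lemma}\label{lem:jitter}
For every input, every fixed plan $a$ and all $T,x>0$,
\[
\E\sum_{k:\ t_{k+1}\le T}\ell_k\,\1\{D_a(s_k)>x\}\le\frac{T}{1-\kappa}\,\P(D_a>x).
\]
\end{lemma}

\begin{proof}
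Condition on the whole input and on all seeds used before round $k$. Then $t_k$
and $\ell_k$ are determined, while $s_k$ is still uniform. On the event
$t_{k+1}\le T$, the conditional mean of the $k$th term is
\[
\frac1{1-\kappa}\int_{t_k}^{t_k+(1-\kappa)\ell_k}\1\{D_a(s)>x\}\,ds .
\]
These intervals are disjoint subsets of $[0,T]$. Hence the expected sum is at
most $(1-\kappa)^{-1}\int_0^T\P(D_a(s)>x)\,ds$, and the integrand is constant by
stationarity.
\end{proof}

The plan $a$ in Lemma \ref{lem:jitter} need not be one that the policy uses.
If it is used in every round, we get an explicit rule with a finite-time bound.

\begin{corollary}\label{cor:simple}
Let $\pi$ be the backoff policy that always uses the first-message plan. For
every input and all $T,x>0$,
\[
\Fb^T_\pi(\Lambda x)\le K\,\P(T_1+\sigma_1>x)+\frac{\1\{x<1\}}{(1-\rho)T}.
\]
\end{corollary}

\begin{proof}
A round counted in $W(T,x)$ has $D_{a^1}(s_k)>x$. Apply the two lemmas.
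\end{proof}

\subsection{Learning the plans}
We use the following result \cite[Theorem 3.1]{BC}. A player makes $n$
successive choices $I_1,\dots,I_n$ among $d$ arms. The losses $L_j(i)\in[0,1]$
of play $j$ may depend on $I_1,\dots,I_{j-1}$, and only $L_j(I_j)$ is revealed.
Then Exp3, tuned to $n$ and $d$, satisfies
\[
\E\sum_{j\le n}L_j(I_j)\le\E\sum_{j\le n}L_j(i)+\sqrt{2nd\log d},
\qquad 1\le i\le d .
\]
By a {\bf\em learner} we mean the player that, for $d=1,2,\dots$, runs a fresh
copy of Exp3 on the arms $1,\dots,d$ during plays $2^{d-1},\dots,2^d-1$. Apply
the bound to each block with $d\ge i$, setting all losses after play $n$ to
zero. This gives, for all $i,n\ge1$,
\begin{equation}\label{regret}
\E\sum_{j\le n}\big(L_j(I_j)-L_j(i)\big)
\le2^i+\sum_{d\le1+\log_2n}\sqrt{2^dd\log d}\le2^i+C_0n^{3/4},
\end{equation}
where $C_0$ is an absolute constant.

\begin{definition}
The {\bf\em universal policy} $\UU$ is the following backoff policy. It keeps one
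learner, with its own seed, for each $\ell\in\mathbb L$. The arms are the plans
of Lemma \ref{lem:dense}. Round $k$ is {\bf\em early} if
$t_k<\exp(e^{\ell_k})$. An early round uses $a^1$. In any other round, the
learner of length $\ell_k$ selects the plan, and it is told loss $1$ if the
round is bad and $0$ if it is good.
\end{definition}

The early rounds keep inexperienced learners from driving the length up without
bound.

\begin{theorem}\label{thm:main}
Let $\Lambda$ and $K$ be given by \eqref{constants}. For every input,
\begin{equation}\label{main}
\Fb_\UU(\Lambda x)\le K\,g(x),\qquad x\ge0 .
\end{equation}
Consequently $\UU$ is $(\Lambda,K/c)$-optimal for every input satisfying $(A_c)$
or $(B)$. There is an absolute constant $C$ such that, for each
$\epsilon\in(0,1)$, the parameters can be chosen to give either of
\[
\text{\rm(i)}\ \ \Lambda\le4+\epsilon,\ \ K\le C\epsilon^{-2};
\qquad\qquad
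\text{\rm(ii)}\ \ \Lambda\le C\epsilon^{-2},\ \ K\le1+\epsilon .
\]
\end{theorem}

\begin{proof}
The case $x=0$ is trivial, since $g(0)=1$. Fix $x>0$, $i\ge1$ and $T\ge16$, so
that $\log\log T>1$. Write $W(T,x)=W_0+W_1$, where $W_0$ is the contribution of
the early rounds. All sums over $k$ below are restricted to $t_{k+1}\le T$.

Fix $\ell\in\mathbb L$, and condition on the input and on all seeds except that
of learner $\ell$. If its $j$th play takes place in round $k$ and
$t_{k+1}\le T$, give each arm $i'$ the loss
\[
L_j(i')=\1\{D_{a^{i'}}(s_k)>\kappa\ell\}.
\]
Otherwise give all arms loss $0$. The vector $L_j$ is a function of the first
$j-1$ choices of this learner. The plays of the first kind form an initial
segment of at most $T/\ell$ plays, and in each of them $L_j(I_j)$ is the loss
that the learner is told. So \eqref{regret} applies. With $\sum^{\ell}$ denoting
a sum over the rounds of length $\ell$ that are not early,
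\[
\E\,{\textstyle\sum^{\ell}}\,\1\{k\text{ is bad}\}
\le\E\,{\textstyle\sum^{\ell}}\,\1\{D_{a^i}(s_k)>\kappa\ell\}+2^i+C_0(T/\ell)^{3/4}.
\]
Only lengths with $x/\kappa<\ell\le\log\log T$ contribute to $W_1$. Multiply by
$\ell$ and sum over these lengths, using the same plan $a^i$ for all of them.
Since $\mathbb L$ is a geometric sequence,
\begin{equation}\label{late}
\E W_1\le\E\sum_{k\text{ not early}}\ell_k\1\{D_{a^i}(s_k)>x\}
+C_i\,T^{4/5}\,\1\{x<\log\log T\},
\end{equation}
where $C_i$ depends only on $i$ and $m$.

Next fix $M>0$. The early rounds of length at most $M$ have total length at most
$\exp(e^M)+M$. A longer early round that is bad has $D_{a^1}(s_k)>\kappa M$. By
Lemma \ref{lem:jitter},
\[
\E W_0\le\exp(e^M)+M+\frac T{1-\kappa}\,\P(X>\kappa M).
\]
Apply Lemma \ref{lem:jitter} also to \eqref{late}, insert both bounds into Lemma
\ref{lem:path}, divide by $T$ and let $T\to\infty$. This gives
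\[
\Fb_\UU(\Lambda x)\le K\,\P(D_{a^i}>x)+K\,\P(X>\kappa M).
\]
Let $M\to\infty$ and take the infimum over $i$. Lemma \ref{lem:dense} yields
\eqref{main}, and Theorem \ref{thm:lower} yields the optimality statement.

For (i), take $r=2$ and $\rho=\kappa=2^{-1/m}$. Then
\[
\Lambda=\frac{2(1+\rho)}{\rho^3}=4+O(1/m),\qquad
K=\frac{2-\rho}{(1-\rho)^2}=O(m^2).
\]
For (ii), take $r=2^{1/m}$, $\rho=1/2$ and $\kappa=1/m$, with $m\ge2$. Then
\[
\Lambda=\frac{2mr^2}{r-1}=O(m^2),\qquad K=\frac{2r-1}{1-1/m}=1+O(1/m).
\]
In both cases choose $m$ of order $1/\epsilon$.
\end{proof}

The choice $m=2$ in (ii) gives $\Lambda<20$, $K<4$ and $\Lambda K<71$.

\subsection{General criteria and buffered competitors}
A {\bf\em criterion} is a nondecreasing left-continuous function
$f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. Its optimal cost is
\[
J_*(f)=\inf_\pi\,\liminf_{T\to\infty}\frac1T\int_0^T\E f(\alpha_\pi(t))\,dt .
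\]
By \eqref{main}, the time-averaged laws of $\alpha_\UU$ are tight as
$T\to\infty$. Let $Z$ be distributed as any of their limit points.

\begin{corollary}\label{cor:criteria}
Assume $(A_c)$ or $(B)$, and let $f$ be any criterion.
\\
(i) We have $\E f(Z/\Lambda)\le(K/c)\,J_*(f)$.
\\
(ii) If $f$ is convex, then $\E f\big(cZ/(\Lambda K)\big)\le J_*(f)$.
\\
(iii) If $f$ grows at most exponentially and $\E f(T_1+\sigma_1)<\infty$, then
the cost including the learning period satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E f\big(\alpha_\UU(t)/\Lambda\big)\,dt
\le\frac Kc\,J_*(f).
\]
\end{corollary}

\begin{proof}
Write $f(y)=\mu[0,y)$ for a measure $\mu$. By Theorem \ref{thm:lower}, every
policy has $\Fb^T_\pi(x)\ge c\,g(x)(1-x/T)^+$. Monotone convergence gives
$J_*(f)\ge c\int g\,d\mu$. Also
$\P(Z>\Lambda x)\le\Fb_\UU(\Lambda x)\le Kg(x)$. Integration against $\mu$
proves (i). For convex $f$ we have $f(cy/K)\le(c/K)f(y)$, which gives (ii).

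For (iii), take $i=1$ in \eqref{late}, and recall that early rounds also use
$a^1$. Lemmas \ref{lem:path} and \ref{lem:jitter} then give, for $T\ge16$,
\[
\Fb^T_\UU(\Lambda x)\le K\,\P(X>x)+C'T^{-1/5}\1\{x<\log\log T\},
\]
with $C'$ independent of $x$ and $T$. Hence
\[
\int\Fb^T_\UU(\Lambda x)\,\mu(dx)
\le\int\min\big\{\Fb^T_\UU(\Lambda x),\,K\P(X>x)\big\}\,\mu(dx)
+C'T^{-1/5}f(\log\log T).
\]
The last term tends to $0$, and $\P(X>x)$ is $\mu$-integrable. By the reverse
Fatou lemma and \eqref{main}, the upper limit is at most $K\int g\,d\mu$.
\end{proof}

Combining \eqref{main} with Theorem \ref{thm:buffer} supports, for the whole
distribution and up to constants, the view of \cite{KKZ} that storing messages
is of little use.

\begin{corollary}\label{cor:buffer}
Under the assumptions of Theorem \ref{thm:buffer}, every buffered discipline
$\pi$ satisfies
\[
\Fb_\UU(10\Lambda x)\le3K\,\Fb_\pi(x),\qquad x>0 .
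\]
\end{corollary}

\section{The limits of simultaneous optimality}\label{sec:limits}
In this section and the next, policies may depend on the law of the input.

Two of the examples are {\bf\em slotted inputs}. Time is cut into unit slots with
a uniform random phase, and slot $0$ is the first to begin after time $0$. In
each slot $N$ messages arrive, one on each {\bf\em channel} $j=1,\dots,N$, at
offset $j/(3N)$. A message is either {\bf\em on}, with size in $[1/2,2/3)$, or
{\bf\em off}, with a fixed large size $H$.

Among the messages of a slot, only the last one accepted can be successful. We
call its channel the {\bf\em choice} in that slot. The choice is made before any
message of the slot can be completed. It is a {\bf\em hit} if the message is on,
in which case the message is completed within the slot. We use two facts.
\begin{description}
\item[(S1)] After a hit in one of the slots $k-j,\dots,k-1$, we have
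$\alpha\le j+1$ throughout slot $k$.
\item[(S2)] If $k\ge0$, $n\le H$, and there is no hit in slots $k+1,\dots,k+n$,
then $\alpha>n-1$ throughout slot $k+n$.
\end{description}

\subsection{The dilation}
\begin{theorem}\label{thm:four}
For every $\Lambda<4$ and every $K$, there is an ergodic input satisfying $(B)$
for which no policy is $(\Lambda,K)$-optimal.
\end{theorem}

We need the lower bound for online bidding (see \cite{CKNY}) in the following
form.

\begin{lemma}\label{lem:bid}
Let $1\le\Lambda<4$. If $N$ is large enough, there are no integers
$0=b_0<b_1<\dots<b_d=N$ such that $b_1+\dots+b_{i+1}\le\Lambda b_i+10$ for all
$0\le i<d$.
\end{lemma}

\begin{proof}
Suppose that such integers exist, and put $S_i=b_1+\dots+b_i$. Choose
$\Lambda'\in(\Lambda,4)$ and $i_0\ge2$ with $(\Lambda'-\Lambda)i_0\ge10$. Since
$b_i\ge i$, we have $S_{i+1}\le\Lambda'(S_i-S_{i-1})$ for $i_0\le i<d$. The
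ratios $v_i=S_i/S_{i-1}>1$ therefore satisfy
\[
v_{i+1}\le\Lambda'(1-1/v_i)\le\min(4,\,\Lambda'v_i/4),\qquad i_0\le i<d .
\]
They decrease geometrically from a value at most $4$, so $d$ is bounded in terms
of $\Lambda$. As $b_{i+1}\le4b_i+10$, so is $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Take $N$ from Lemma \ref{lem:bid} and $H=4N+5$. Starting from $\eta_0=1/2$,
define
\[
p_j=(2^{-N}\eta_{j-1})^H,\qquad\eta_j=\frac{2^{-N}p_j}{4KN},\qquad j=1,\dots,N .
\]
The $\eta_j$ decrease. Consider the slotted input in which on-messages have size
$1/2$ and the channels are independent. The {\em counter} of a channel is the
length of its current run of off-slots. Channel $j$ is off in the next slot with
probability $\eta_j$ if its counter equals $j-1$, and with probability $1/2$
otherwise. Each counter is an aperiodic positive recurrent Markov chain, which
we take to be stationary. Each header gives the channel number and the states of
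all channels in the previous slot. The input is ergodic and satisfies $(B)$.

The counter of channel $j$ is at least $j$ with probability at most $2\eta_j$.
By (S1), the policy that always chooses channel $j$ shows that
\begin{equation}\label{comp}
\Fb_*(j+1)\le2\eta_j .
\end{equation}

Now take any policy $\pi$ and any slot $k\ge0$. With probability at least
$2^{-N}$, all channels are on in slot $k$. On this event, condition on the seed,
the phase, and the input through slot $k$. Define the {\em adverse continuation}
as the one in which, in each later slot, the chosen channel (if any) is off and
all others are on. It is determined by the conditioning.

Along this continuation, say that a {\em bid} $b$ is completed when channel $b$
is chosen for exactly the $b$th consecutive time after slot $k$. These are
precisely the slots in which a channel $b$ goes off from counter $b-1$. Distinct
bids occupy disjoint sets of slots. Put
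\[
n_j=\lceil\Lambda(j+1)\rceil+1\le H .
\]
We claim that, for some $j\le N$, no bid $b\ge j$ is completed within the first
$n_j$ slots. Otherwise, let $b_1<\dots<b_d=N$ be the successive record values of
the bids, and let $b_0=0$. The first bid of at least $b_i+1$ is $b_{i+1}$, so
\[
b_1+\dots+b_{i+1}\le n_{b_i+1}\le\Lambda b_i+10,
\]
contrary to Lemma \ref{lem:bid}.

For such a $j$, each of the first $n_j$ steps of the adverse continuation has
probability at least $2^{-N}\eta_{j-1}$. So they all occur with conditional
probability at least $p_j$. By (S2), we then have $\alpha>\Lambda(j+1)$
throughout slot $k+n_j$. Removing the conditioning,
\[
\sum_{j=1}^N\frac1{p_j}\,
\P\big(\alpha>\Lambda(j+1)\text{ throughout slot }k+n_j\big)\ge2^{-N}.
\]
Averaging over $k$ gives $\sum_jp_j^{-1}\Fb_\pi(\Lambda(j+1))\ge2^{-N}$. Hence,
for some $j$,
\[
\Fb_\pi(\Lambda(j+1))\ge2^{-N}p_j/N=4K\eta_j>K\,\Fb_*(j+1),
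\]
by \eqref{comp}.
\end{proof}

\subsection{The prefactor}
\begin{theorem}\label{thm:one}
For every $\Lambda$, there is an input with periodic arrivals and i.i.d.\ sizes
for which no policy is $(\Lambda,1)$-optimal.
\end{theorem}

\begin{proof}
Fix integers $M>2\Lambda$ and $N>8\Lambda+1$, and let $\eta>0$ be small.
Messages arrive at unit spacing with a uniform phase and constant headers. For
$i=1,\dots,N$, a size equals $M^i$ with probability $p_i=\eta^{N+1-i}$. With the
remaining probability, which is at least $1/2$, it equals $M^{N+1}$. The policy
that accepts every $M^i$th message shows that
\begin{equation}\label{fresh}
1-\Fb_*(2M^i)\ge p_i .
\end{equation}

Take any policy $\pi$. If message $n$ is accepted, let $w_n$ be the time until
the next acceptance in the run where $\sigma_n$ is replaced by $\infty$.
Otherwise let $w_n=0$. Then $w_n$ is independent of $\sigma_n$, and message $n$
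occupies the server for time $\min(w_n,\sigma_n)$. Let $R_i$ be the expected
number of messages arriving in $(0,T]$ with $w_n\ge M^i$. Since
$\sum_iM^i\1\{w\ge M^i\}\le2\min(w,M^{N+1})$, counting only the service given to
the largest messages yields
\[
\sum_iM^iR_i\le4(T+M^{N+1}).
\]
For $t>2\Lambda M^i$, the event $\alpha(t)\le2\Lambda M^i$ requires a successful
message of size at most $M^i$ that arrived in $[t-2\Lambda M^i,t]$. Therefore
\[
T\big(1-\Fb^T_\pi(2\Lambda M^i)\big)
\le2\Lambda M^i\Big(1+p_iR_i+(T+1)\sum_{l<i}p_l\Big).
\]
Divide by $Tp_i$, sum over $i$ and let $T\to\infty$. As
$\sum_{l<i}p_l\le2\eta p_i$,
\[
\sum_{i=1}^N\frac{1-\Fb_\pi(2\Lambda M^i)}{p_i}
\le8\Lambda+4\Lambda\eta\sum_{i=1}^N M^i<N
\]
for small $\eta$. Some term is thus less than $1$, and \eqref{fresh} gives
$\Fb_\pi(2\Lambda M^i)>\Fb_*(2M^i)$.
\end{proof}

\subsection{The condition on the input}
The bound \eqref{main} needs only stationarity. The comparison with $\Fb_*$ needs
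more, because a message may reveal something that can be learned in no other
way.

\begin{theorem}\label{thm:trap}
For all $\Lambda$ and $K$, there is an ergodic input for which no policy is
$(\Lambda,K)$-optimal.
\end{theorem}

\begin{proof}
Put $n=\lceil2\Lambda\rceil+1$, $d=n+1$, $H=\lceil\Lambda(d+1)\rceil+1$, $M=4n$
and $q=1/(4Kd)$. Consider a slotted input with $2M$ channels. Every $d$th slot
is {\em special}, with a uniform phase. The headers show only the channel number
and whether the slot is special. Independently, each slot is an {\em outage}
with probability $q$, and $U_k,V_k$ are independent uniform variables on
$\{1,\dots,M\}$. All messages are off, with two exceptions.
\begin{itemize}
\item If slot $k$ is not an outage, one channel among $1,\dots,M$ is on. It is
channel $1$ if slot $k-1$ was an outage, and channel $U_k$ otherwise. Its size
is $1/2+U_{k+1}/(7M)$.
\item If slot $k$ is special, channel $M+V_k$ is on, with size
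$1/2+V_{k+d}/(7M)$.
\end{itemize}
A hit in either group of channels thus reveals where to look next in that group.

Consider the policy that follows the first group, choosing channel $1$ after
each miss. After its first hit, it misses only in outages. Similarly, the policy
that follows the second group hits in every special slot after its first hit.
Both first hits occur a.s., so (S1) gives
\[
\Fb_*(2)\le q,\qquad\Fb_*(d+1)=0 .
\]

Take any policy $\pi$. Let $k$ be the $j$th special slot with $k\ge0$, and let
$E_j$ be the event that the choice in slot $k$ is in the second group.

On $E_j$, consider the choices that $\pi$ makes in slots $k+1,\dots,k+n$ if it
keeps missing. They are independent of $U_{k+1},U_{k+2},\dots$ and of the outages
from slot $k$ on. None of these $n$ slots is special. So a hit requires an
outage in one of the slots $k,\dots,k+n-1$ or a correct guess of some $U_l$.
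This has conditional probability at most $n(q+1/M)\le1/2$. By (S2),
\[
\P(\alpha>2\Lambda\text{ throughout slot }k+n)\ge\P(E_j)/2 .
\]

Off $E_j$, the choices made while missing are independent of
$V_{k+d},V_{k+2d},\dots$ and of the outages after slot $k$. There is no hit in
the next $H$ slots if they are all outages and every guess of a $V_l$ is wrong.
So
\[
\P\big(\alpha>\Lambda(d+1)\text{ throughout slot }k+H\big)\ge(1-\P(E_j))(q/2)^H .
\]
If $\pi$ were $(\Lambda,K)$-optimal, then $\Fb_\pi(\Lambda(d+1))=0$, and the
Ces\`aro means of $\P(E_j)$ would tend to $1$. But then
$\Fb_\pi(2\Lambda)\ge1/(2d)>Kq$, a contradiction.
\end{proof}

\section{The new age of information}\label{sec:naoi}
The means of $\alpha$ and $\beta$ differ by a quantity that no policy can
change, so the two measures have the same mean-optimal policies \cite{KKZ}.
Their distributions behave very differently. To make $\beta$ vanish during a
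silence, the server must hold the last message before it, and so must accept
nearly everything. To keep $\beta$ moderate when that message is long, it must
have let an earlier one finish.

\begin{theorem}\label{thm:naoi}
For all $\Lambda,K\ge1$, there is an input with i.i.d.\ interarrival times and
i.i.d.\ sizes, independent of each other and each taking two values, such that
every bufferless policy $\pi$ has
\[
\Bb_\pi(\Lambda x)>K\,\Bb_*(x)\qquad\text{for }x=1/(2\Lambda)\text{ or for }x=3 .
\]
\end{theorem}

\begin{proof}
Let $q>0$ be small, and put $p=q^2$ and $L=2/p^2$. An interarrival time
$\tau_n=T_{n+1}-T_n$ equals $L$ with probability $p$, and $1$ otherwise. A size
equals $L+1$ with probability $q$, and $2$ otherwise. The headers are constant.
The arrival rate is $\lambda=1/(1-p+pL)$.

Call a time {\em quiet} if it lies in a gap of length $L$, at least $2$ units
after the start of the gap. A fixed time is quiet with probability
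$\lambda p(L-2)\ge1-p$. Given that it is quiet, the preceding gaps and the sizes
are still independent with the laws above.

Under pushout, $\beta=0$ at a quiet time if the last message has size $2$. Under
the policy that accepts every second message, $\beta\le3$ at a quiet time if the
three preceding gaps equal $1$ and one of the last two accepted messages has
size $2$. Hence
\begin{equation}\label{betacomp}
\Bb_*\big(1/(2\Lambda)\big)\le q+p\le2q,\qquad\Bb_*(3)\le q^2+4p=5q^2 .
\end{equation}

Take any policy $\pi$, and let $\delta_T$ be the average of $\P(\chi_n=0)$ over
$1\le n\le\lambda T$. By the law of large numbers in $L^1$, the interval $[0,T]$
may be replaced by the gaps following these messages, with an error of expected
length $o(T)$. Note that $\lambda pL\ge1/2$. Also, $\tau_n$ and $\sigma_n$ are
independent of the earlier gaps and of $\chi_1,\dots,\chi_n$.

If $n\ge2$, $\chi_n=0$ and $\tau_n=L$, then $\beta\ge1$ throughout that gap. So
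\[
\Bb_\pi(1/2)\ge\tfrac12\limsup_{T\to\infty}\delta_T .
\]
Let $d=\lceil3\Lambda\rceil+1$ and $n>d$. Suppose that messages
$n-d+1,\dots,n$ arrive at unit spacing and are all accepted, that
$\sigma_n=L+1$, and that $\tau_n=L$. None of these messages is completed before
$T_{n+1}$, so $\beta\ge d>3\Lambda$ throughout the gap. A union bound gives
\[
\Bb_\pi(3\Lambda)\ge\frac q2\Big(1-d\limsup_{T\to\infty}\delta_T-dp\Big).
\]
If $\Bb_\pi(1/2)\le2Kq$, it follows that
\[
\Bb_\pi(3\Lambda)\ge\frac q2\,(1-4dKq-dq^2)>5Kq^2
\]
when $q$ is small enough. In view of \eqref{betacomp}, this proves the theorem.
\end{proof}

\section{Concluding discussion and open problems}\label{sec:end}

\paragraph{Summary.}
Table \ref{tab} collects the results. Under $(A_1)$ or $(B)$, knowing the
criterion and the input law improves the AoI by at most absolute constants. For
the NAoI the choice of criterion can matter without bound, even in the renewal
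case.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
measure & inputs & attained by $\UU$ & impossible in general\\ \hline\hline
AoI & $(A_1)$ or $(B)$ & $(4+\epsilon,\,O(\epsilon^{-2}))$ & $\Lambda<4$, any $K$\\ \hline
AoI & $(A_1)$ or $(B)$ & $(O(\epsilon^{-2}),\,1+\epsilon)$ & $K=1$, any $\Lambda$\\ \hline
AoI & all stationary & the bound \eqref{main} only & any $(\Lambda,K)$\\ \hline
NAoI & renewal & --- & any $(\Lambda,K)$\\ \hline
\end{tabular}
\caption{Pairs $(\Lambda,K)$ that can and cannot be guaranteed uniformly over a
class of inputs.}\label{tab}
\end{table}

\paragraph{What the theorems do not give.}
The policy $\UU$ is not exactly optimal for any prescribed criterion, and for the
mean alone its constants are large. Its guarantee is a long-run one. The time
needed to approach it depends on the input, and we prove no uniform rate. By
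contrast, the rule of Corollary \ref{cor:simple} needs no learning and has a
finite-time bound, but only in terms of the law of $T_1+\sigma_1$.

\paragraph{Open problems.}
\begin{enumerate}
\item The input in Theorem \ref{thm:four} has dependent sizes. Find the least
dilation for renewal inputs.
\item Determine the least prefactor as a function of the dilation. We do not
know whether either of the orders $\epsilon^{-2}$ is sharp.
\item Decide whether a buffer of fixed size restores simultaneous
near-optimality for the NAoI under renewal assumptions.
\end{enumerate}

\appendix
\small
\section{List of symbols}
\begin{tabular}{ll}
$T_n,\ z_n,\ \sigma_n$ & arrival time, header and size of message $n$\\
$\chi_n$ & accept/reject index\\
$\HH_n$ & record of arrival times and headers up to message $n$\\
$\alpha,\ \beta$ & AoI and NAoI\\
$\Fb_\pi,\ \Bb_\pi$ & their long-run tails under the policy $\pi$\\
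$\Fb_*,\ \Bb_*$ & pointwise infima of these tails over all bufferless policies\\
$\Lambda,\ K$ & dilation and prefactor\\
$D_a(s)$ & time to the first completion under the plan $a$ launched at $s$\\
$X$ & $=T_1+\sigma_1$\\
$g(x)$ & $=\inf_a\P(D_a>x)$, the one-shot value\\
$t_k,\ \ell_k,\ s_k$ & start, length and launch time of round $k$\\
$r,\ \rho,\ \kappa$ & growth factor, shrink factor and share of a round given to the plan\\
$\UU$ & the universal policy
\end{tabular}

\end{document}
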